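# Tropical Lamination for Integrated Periodic Timetabling and Passenger Routing on Stable Polytropes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the periodic offsets turns periodic timetabling into a linear program over a polytrope, but the problem stays nonconvex when passengers choose their routes. We show that much of this nonconvexity can be removed. Call a point of a polytrope *stable* if its slack adds up to a full period along every path of some fixed length. On networks of bounded degree, we prove that every sum of bounded local cost terms nearly attains its convex envelope within a distance of each stable point that does not depend on the size of the network.

This yields a deterministic efficient polynomial-time approximation scheme, with a certifying lower bound, for integrated timetabling and passenger routing on a whole polytrope. The demand is arbitrary, and headways and all other constraints are met exactly. We assume a planar or minor-free infrastructure of bounded local size, local access to the network, a stable point, and driving times of at least a fixed fraction of the period. The scheme can also optimize the offsets of local transfers, provided that each route uses a bounded number of them. Exact optimization is strongly NP-hard under the same assumptions. Unless P = NP, no approximation scheme exists if any of the first three is dropped.

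**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Periodic Timetabling, Passenger Routing, Polytropes, Convex Envelopes, Approximation Schemes

## 1 Introduction

A periodic timetable rests on two kinds of decisions. Integer offsets determine the order in which events take place, and event times fill in the details. In the *Periodic Event Scheduling Problem* (PESP) [19], the offsets carry all the difficulty. Once they are chosen, the feasible timetables form a *polytrope*, and the best one is found by linear programming [6]. However, PESP takes the passenger routes as given, which can be arbitrarily costly [4]. *Integrated Periodic Timetabling and Passenger Routing* (TimPass) lets the routes respond to the timetable, and large instances are treated by heuristics [13, 17].

Löbel and Lindner [12] subdivide each polytrope into parts on which a single routing is optimal. They solve TimPass on one part by a linear program and move between parts by an extension of tropical neighborhood search [5]. Since there can be exponentially many parts, they ask for the complexity of TimPass on an entire polytrope. Hardness as such is implicit in the work of Schmidt and Schöbel on aperiodic timetabling [18]. The substantial question is whether one can nevertheless optimize over all parts at once, with a guarantee.

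We show that this is possible to any accuracy on *tame* instances. These have a planar or minor-free infrastructure of bounded local size, origins and destinations that are attached to nearby events, a timetable that can absorb delays, and driving times that are not negligible. One linear program gives a lower bound, and its solution can be rounded to a timetable within a factor $1+\varepsilon$ of that bound (Theorem 5). The offsets of transfers between nearby events may be left open too, if each route uses a bounded number of these transfers. The algorithm then optimizes over all polytropes that share the remaining offsets, for example those with a given order of the trains.

The usual approach to planar problems cuts the network into small regions and solves them separately [3]. Its extensions to hard constraints need a value that is always safe, or a way to blend any two solutions locally [15]. Polytropes offer neither. A regional optimum may gain an amount of time proportional to the diameter of its region, and a thin boundary layer cannot absorb this. Coordinating the regions is also a central issue when railway scheduling problems are decomposed in practice [11].

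Our main geometric result removes this obstacle. If a mixture of timetables has a stable mean, then a single timetable close to that mean is almost as good as the mixture (Theorem 12). This holds for every local objective on every network of bounded degree. It therefore suffices that the regions agree *in expectation*, which is a linear condition.

The proof draws on several earlier ideas. Alternating between two gradients in layers is the classical *lamination* by which scalar variational problems relax to their convex envelopes [7]. Exchanging two height functions along a level set of their difference is Sheffield's cluster swapping [20]. These techniques were developed for a continuum or a periodic lattice. What we add is a version for arbitrary networks and arbitrarily many timetables, with a distance bound that depends neither on the size of the network nor on the number of timetables. We also use Maurey's sampling argument [16] and McShane's extension formula [14]. The outcome resembles the duality gap estimate of Aubin and Ekeland [2], which needs few coupling constraints, whereas ours can outnumber the regions.

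Section 2 sets up the model and states the main theorem. Section 3 shows that rerouting a few passengers at a time cannot achieve it. We develop the geometry in Section 4 and the algorithm in Section 5. Section 6 contains the hardness results, and Section 7 closes with an outlook.

## 2 Problem Modeling

We use the model of [12] with integral bounds. Section 2.1 describes the optimization problem and Section 2.2 our assumptions.

### 2.1 TimPass with Prescribed Offsets

An *extended event-activity network* is a digraph without parallel arcs. Its vertices are source cells, target cells, and a set $E$ of departure and arrival *events*. Its arcs are called *activities*.

- *Access* activities attach source cells to departures and arrivals to target cells. They have fixed nonnegative durations.
- *Driving* activities lead from departures to arrivals.
- *Dwelling* and *transfer* activities lead from arrivals to departures.
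- *Other* activities, such as headways, may join any two events and carry no passengers.

There is a period $T\in\mathbb N$. Each activity $a$ between events has integer bounds $0\le \ell_a\le u_a\le \ell_a+T-1$ on its *tension* $x_a$.

A *route* is a path from a source cell to a target cell that avoids the other activities. Its cost is the sum of its access durations and tensions, plus a penalty $\rho\ge 0$ per transfer. Each origin-destination (OD) pair $(s,t)$ has a demand $d_{st}>0$. All data are rational.

Let $F$ be a possibly empty set of transfers with $u_a=\ell_a+T-1$, which we call *released*. The remaining activities between events form a set $A_0$ and have prescribed offsets $z_a\in\mathbb Z$. We assume that

$$P:=\{\pi\in\mathbb R^E \mid \ell_a\le \pi_j-\pi_i+Tz_a\le u_a \text{ for all } a=(i,j)\in A_0\} \tag{1}$$

is nonempty. A *timetable* is an integer point $\pi$ of $P$. Its tensions are

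$$x_a=\begin{cases}\pi_j-\pi_i+Tz_a & \text{if } a=(i,j)\in A_0,\\ \ell_a+\big((\pi_j-\pi_i-\ell_a)\bmod T\big) & \text{if } a=(i,j)\in F.\end{cases}$$

We write $c^\pi(p)$ for the resulting cost of a route $p$. Reducing $\pi$ modulo $T$ gives a feasible periodic timetable in the usual sense.

Fix an integer $b\ge2$. A route is *admissible* if it contains at most $b$ released transfers, and we assume that every OD pair has such a route. For $F=\emptyset$, all routes are admissible.

▶ **Definition 1** (TimPass with Prescribed Offsets). *Let $\tau_{st}(\pi)$ be the least cost of an admissible $s$-$t$-route. The task is to find a timetable that minimizes the total travel time $\tau(\pi):=\sum_{(s,t)}d_{st}\tau_{st}(\pi)$. The minimum is denoted by* OPT.

For $B\subseteq E$, let $P_B\subseteq\mathbb R^B$ be defined by those constraints in (1) that have both events in $B$. A *piece* of $P_B$ is a nonempty polyhedron obtained by choosing integer offsets for the released transfers within $B$ and imposing (1) on them as well. The pieces cover the integer points of $P_B$. By total unimodularity, $P_B$ and each of its pieces is the convex hull of its integer points.

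▶ Remark 2. The pieces of $P$ are the polytropes of [6, 12] whose offsets extend $z$, written in terms of event times. On each of them $\tau$ is concave, so nothing is lost by considering integer points only. For $F=\emptyset$, Definition 1 is the problem posed in [12]: TimPass on one polytrope, for all OD pairs simultaneously.

### 2.2 Tame Instances

Let $H$ be the undirected multigraph $(E,A_0)$. Distances between events count activities in $H$, and paths are simple. Traversing $a=(i,j)\in A_0$ forwards has *length* $u_a-Tz_a$, and traversing it backwards has length $Tz_a-\ell_a$. Let $\kappa(q)$ be the length of a path $q$ from $i$ to $j$. Its *slack* at $\pi\in P$ is

$$\kappa(q)-(\pi_j-\pi_i)\ \ge\ 0 .$$

This is the sum of $u_a-x_a$ over its forward activities and of $x_a-\ell_a$ over its backward activities.

▶ **Definition 3** (Stability). *For $\beta\in\mathbb N$, a point of $P$ is $\beta$-stable if every path of $\beta$ activities in $H$ has slack at least $T$.*

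Thus a shift by one period can be absorbed within $\beta$ activities, in the spirit of Goverde's recovery times [8]. A point whose tensions keep distance $T/\beta$ from all bounds is $\beta$-stable. Activities with $\ell_a=u_a$ are allowed, but they must not form long paths.

▶ **Definition 4** (Tame Instance). *An instance is $b$-tame if the following hold.*

- **(T1)** *The events are placed on the vertices of a given graph $N$, the infrastructure, with at most $b$ events per vertex. The graph $N$ has maximum degree at most $b$ and no $K_b$-minor. The ends of each activity in $A_0$ are placed at distance at most $b$ in $N$.*
- **(T2)** *Any two events attached to the same cell have distance at most $b$ in $H$, and so do the ends of each released transfer.*
- **(T3)** *$P$ contains a $b$-stable point.*
- **(T4)** *Every driving activity has $\ell_a\ge T/b$.*

For $b\ge5$, planar graphs have no $K_b$-minor. The event-activity network itself need not be planar, so lines may cross and share tracks. By (T1), the degrees in $H$ are at most $2b^{b+2}$. There is no assumption on the demand, and $T$ may be encoded in binary.

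▶ **Theorem 5.** *Given a $b$-tame instance and $0<\varepsilon\le 1/2$, a deterministic algorithm computes a timetable $\pi$ and a number* LB *such that*

$$\mathrm{LB}\le \mathrm{OPT}\le\tau(\pi)\le(1+\varepsilon)\,\mathrm{LB}.$$

*Its running time is a function of $b$ and $\varepsilon$ times a fixed polynomial in the input size.*

The proof is completed in Section 5.3.

## 3 The Fine Polytrope Heuristic

The fine polytrope heuristic [12, Algorithm 16] changes the route of one OD pair and then solves the timetabling linear program for the new routing. One might hope to obtain Theorem 5 by changing a constant number of routes at a time. We rule this out with a construction that will return in Section 6.

▶ **Example 6** (Shuttle networks). Let $Q$ be a digraph in which every node meets at most four arcs. Put $T=4$ and $F=\emptyset$. For each arc $a=(v,v')$, create two driving activities with their own events, $a^+$ from $v$ to $v'$ and $a^-$ from $v'$ to $v$. Both have bounds $[3,5]$ and offset $1$.

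A *tie* is an activity without passengers that has bounds $[0,0]$ and offset $0$. At each end of $a$, we tie the two events of $a$ together. At each node, we connect these pairs in a chain by further ties, called *links*. All events at $v$ then have a common time $h_v$. The polytrope is given by $\xi_a:=h_{v'}-h_v\in[-1,1]$, and $a^\pm$ has tension $4\pm\xi_a$. Each arc $a$ receives its own OD pair, whose cells are attached to the events of $a$. Its two routes use $a^+$ and $a^-$, respectively.

Conditions (T2) and (T4) hold with $b=40$. So does (T3): any eight consecutive activities of a path include a driving activity, which has slack $1$ at $h=0$. If $Q$ is planar, then (T1) holds as well.

▶ **Proposition 7.** *For every $k\ge1$, there are a $40$-tame instance with $F=\emptyset$ and a timetable $\pi$ with $\tau(\pi)\ge\frac{10}{9}\mathrm{OPT}$ that has the following property. If at most $k$ OD pairs are moved off their shortest routes, then the tension of $\pi$ is still the unique optimum on $P$ for the resulting routing.*

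**Proof.** Let $n=33k$, and let $Q$ be the grid on $\{0,\dots,3n\}^2$ with arcs pointing right and up. Put $\zeta_a:=\xi_a+1\in[0,2]$. An arc is *central* if both its ends lie in $\{n,\dots,2n\}^2$.

Give the route via $a^+$ access time $1$ and the route via $a^-$ access time $0$. Their costs are then $4+\zeta_a$ and $5-\zeta_a$. Central arcs have demand $32$. All other arcs have demand $1$, and we delete their access activities to $a^-$. There are $I=2n(n+1)$ central arcs and $O=16n^2+4n\le 8I$ others.

Let $\pi$ be given by $\zeta\equiv0$. Comparison with $\zeta\equiv2$ yields

$$\frac{\tau(\pi)}{\mathrm{OPT}}\ge\frac{128I+4O}{96I+6O}\ge\frac{10}{9}.$$

Every feasible $\zeta$ consists of the increments of a function that is nondecreasing in both grid coordinates. For $y=0,\dots,n$, consider the path that goes right from $(0,y)$ to $(3n-y,y)$ and then up to $(3n-y,3n)$. These $n+1$ paths are arc-disjoint. By monotonicity, the sum of $\zeta$ along each of them is at least $\zeta_a$ for every central arc $a$.

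If a set $X$ of at most $k$ central arcs is rerouted, the objective becomes a constant plus

$$\sum_{a\notin X}d_a\zeta_a-32\sum_{a\in X}\zeta_a\ \ge\ \sum_a\zeta_a-33\sum_{a\in X}\zeta_a\ \ge\ \Big(1-\frac{33k}{n+1}\Big)\sum_a\zeta_a .$$

This is positive unless $\zeta\equiv0$. ◀

## 4 Geometry of Local Objectives

We set the passengers aside and study a general class of cost functions. This section does not use tameness. Its results also apply to each $P_B$, with the induced graph $H[B]$ in place of $H$.

▶ **Definition 8** (Local Objective). *An $r$-local term has a scope $S\subseteq E$, such that $H[S]$ is connected with diameter at most $r$, and a weight $w_\varphi\ge 0$. It is a function $\varphi$ from the integer points of $P_S$ to $[0,w_\varphi]$ that does not change when the same integer is added to all coordinates. An $r$-local objective is a finite sum $f(\pi)=\sum_\varphi\varphi(\pi|_S)$ of such terms, and its weight is $w=\sum_\varphi w_\varphi$.*

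*The convex envelope $\check f(m)$ at $m\in P$ is the least expected value of $f$ over all finitely supported distributions of timetables with mean $m$.*

The minimum exists because there are finitely many timetables up to translations on the components of $H$. The function $\check f$ is convex, takes values in $[0,w]$, and is at most $f$ on timetables.

### 4.1 An Introductory Example

▶ **Example 9** (Fast and slow stretches). Let $H$ be a path of $n$ activities, each of which may deviate by $\xi_a\in[-1,1]$ from a nominal duration. Let consecutive activities $a,a'$ contribute the cost $2-|\xi_a+\xi_{a'}|$. The timetables $\xi\equiv-1$ and $\xi\equiv1$ cost nothing. Hence $\check f$ vanishes at their midpoint $m$, although $m$ has the largest possible cost.

Suppose that a surrounding network requires both ends of the path to stay close to $m$. Then neither optimum can be used, as each drifts by $n$. However, we can alternate between $\lambda$ fast and $\lambda$ slow activities. This timetable stays within $\lambda$ of $m$ and costs at most $2n/\lambda$.

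In a network with cycles, we cannot switch between two timetables wherever we like. The level sets of their difference turn out to be suitable places.

### 4.2 Theoretic Results

▶ **Lemma 10** (Lamination). *Let $f$ be an $r$-local objective of weight $w$, let $g,g'$ be timetables, and let $\lambda\ge r$ be an integer. There is a timetable $g''$ with*

$$\Big\|g''-\frac{g+g'}2\Big\|_\infty\le2\lambda T\qquad\text{and}\qquad f(g'')\le\frac{f(g)+f(g')}2+\frac r\lambda\,w .$$

**Proof.** Put $h:=\lambda T$. Let $\psi\colon\mathbb R\to\mathbb R$ be the continuous function with $\psi(0)=0$ that has slope $1$ on $[0,h]+2h\mathbb Z$ and slope $0$ on $[h,2h]+2h\mathbb Z$. It maps integers to integers and satisfies $0\le\psi(t)-t/2\le h/2$. With $y:=g'-g$ and $\theta\in\{0,\dots,2h-1\}$, define

$$g^\theta_i:=g_i+\psi(y_i+\theta)\qquad(i\in E).$$

For $a=(i,j)\in A_0$, the number $\psi(y_j+\theta)-\psi(y_i+\theta)$ lies between $0$ and $y_j-y_i$. So the tension of $a$ under $g^\theta$ lies between its tensions under $g$ and $g'$, and $g^\theta$ is a timetable. Moreover,

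$$g_i^\theta-\frac{g_i+g'_i}2=\psi(y_i+\theta)-\frac{y_i+\theta}2+\frac\theta2\in[0,2h].$$

Now choose $\theta$ uniformly at random and consider a term $\varphi$ with scope $S$. Along an activity, $y$ changes by less than $T$. Its values on $S$ therefore lie in $[y_0,y_0+rT]$, where $y_0:=\min_{i\in S}y_i$. Let $t:=(y_0+\theta)\bmod 2h$.

- If $0\le t<h-rT$, then $g^\theta$ is a translate of $g'$ on $S$.
- If $h\le t<2h-rT$, then $g^\theta$ is a translate of $g$ on $S$.

Each case has probability $\frac12-\frac r{2\lambda}$. Hence the expected value of the term is at most $\frac12\varphi(g|_S)+\frac12\varphi(g'|_S)+\frac r\lambda w_\varphi$. Summing over the terms shows that some $\theta$ is as required. ◀

The construction is tropical: one has $g^\theta=\max_{k\in\mathbb Z}\min\{g+(k+1)h,\ g'+\theta-kh\}$. Next, we show that partial timetables fit together if they all stay close to one stable point.

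▶ **Lemma 11** (Gluing). *Let $m\in P$ be $\beta$-stable, $K\in\mathbb N$, and $W:=2K\beta$. Let $E$ be partitioned, and for each part $B$ let $g^B$ be an integer point of $P_B$ with $\|g^B-m|_B\|_\infty\le KT$. Call an event inner if all events within distance $W$ of it lie in its own part. Then one can find in polynomial time a timetable $\pi$ with $\|\pi-m\|_\infty\le(K+1)T$ such that $\pi_i=g^B_i$ for every part $B$ and every inner event $i\in B$.*

**Proof.** Write $g_i:=g_i^B$ for $i\in B$. We claim that $g_j-g_i\le\kappa(q)$ for every path $q$ from an inner event $i$ to an inner event $j$. If $q$ stays in one part $B$, this follows from $g^B\in P_B$. Otherwise, $q$ has more than $W$ activities, so its slack at $m$ is at least $2KT$. Then

$$\kappa(q)\ge m_j-m_i+2KT\ge g_j-g_i .$$

Let $\kappa(i,j)\in\mathbb Z\cup\{\infty\}$ be the least length of a path from $i$ to $j$. There are no negative cycles, as $P\neq\emptyset$. Define

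$$\pi_j:=\min\Big\{\lceil m_j\rceil+KT,\ \min_{i\text{ inner}}\big(g_i+\kappa(i,j)\big)\Big\}.$$

The constraints (1) have the form $\pi_{j'}\le\pi_j+\text{length}$, with integer lengths. They hold for $\lceil m\rceil$ and for each $\kappa(i,\cdot)$, and they are preserved under adding constants and taking minima. Thus $\pi$ is a timetable. By the claim, it agrees with $g$ on inner events. Finally, $g_i+\kappa(i,j)\ge m_j-KT$, so that $m-KT\le\pi\le\lceil m\rceil+KT$. ◀

We can now prove the main geometric result.

▶ **Theorem 12** (Proximity). *Let $H$ have maximum degree at most $\Delta\ge2$, let $f$ be an $r$-local objective of weight $w$ with $r\ge1$, and let $0<\varepsilon\le1/2$. For every $\beta$-stable point $m\in P$, there is a timetable $\pi$ with*

$$\|\pi-m\|_\infty\le KT\qquad\text{and}\qquad f(\pi)\le\check f(m)+\varepsilon w,$$

*where $K=K(\Delta,\beta,r,\varepsilon)$ is an integer of order $\mathcal O\big(\frac r\varepsilon\log^2\frac{\beta r\log\Delta}\varepsilon\big)$.*

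**Proof.** We sample $2^J$ timetables, laminate them in $J$ rounds, and then remove the sampling error. Put $\eta:=\varepsilon/3$. For an integer $J\ge1$, let

$$\lambda:=\lceil Jr/\eta\rceil,\qquad K_1:=2J\lambda+1,\qquad W:=2K_1\beta,\qquad D:=2W+r .$$

Choose the least $J$ for which

$$2\Delta^{D+2}\exp\big(-2^{J+1}\eta^2/D^2\big)\le\eta. \tag{2}$$

Since $D=\mathcal O(J^2\beta r/\eta)$ grows only polynomially in $J$, such a $J$ exists and $J=\mathcal O\big(\log\frac{\beta r\log\Delta}{\varepsilon}\big)$. We prove the theorem with $K:=K_1+1$.

*Lamination.* Draw $g^1,\dots,g^{2^J}$ independently from a distribution that attains $\check f(m)$, and let $\bar g$ be their average. Combine them in pairs by Lemma 10, then combine the results in pairs, and so on. Each round moves the average by at most $2\lambda T$ and raises the average cost by at most $rw/\lambda$. After $J$ rounds, we have one timetable $g$ with

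$$\|g-\bar g\|_\infty\le2J\lambda T\qquad\text{and}\qquad\mathbb E f(g)\le\check f(m)+\eta w. \tag{3}$$

*Removing the sampling error.* The error $e:=\bar g-m$ can be arbitrarily large in a large network, but we will see that it varies slowly. Choose $\vartheta\in[0,1)$ uniformly and independently, and partition $E$ into the sets

$$B_k:=\{i\in E\mid\lfloor e_i/T+\vartheta\rfloor=k\},\qquad k\in\mathbb Z .$$

On $B_k$ we have $|e_i-kT|\le T$. By (3), the restriction of $g-kT$ to $B_k$ is within $K_1T$ of $m$. Lemma 11 glues these restrictions to a timetable $\pi$ with $\|\pi-m\|_\infty\le KT$.

*The cost of gluing.* Consider a term with scope $S$, and let $\hat S$ consist of the events within distance $W$ of $S$. If $\hat S$ lies in a single set $B_k$, then $\pi$ is a translate of $g$ on $S$, and the term keeps its value. We bound the probability that this fails.

The graph $H[\hat S]$ has diameter at most $D$ and hence at most $\Delta^{D+2}$ activities. For an activity $(i,j)$, the number $e_j-e_i$ is the average of $2^J$ independent variables with mean zero, each confined to an interval of length $T$. Hoeffding's inequality [9] gives

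$$\Pr\big[\,|e_j-e_i|>\eta T/D\,\big]\le2\exp\big(-2^{J+1}\eta^2/D^2\big).$$

By (2), with probability at least $1-\eta$ no activity of $H[\hat S]$ exceeds this bound. In that case $e$ varies by at most $\eta T$ on $\hat S$, and the choice of $\vartheta$ splits $\hat S$ with probability at most $\eta$.

The term thus changes with probability at most $2\eta$. Together with (3), we get $\mathbb Ef(\pi)\le\check f(m)+3\eta w$, and some outcome is as claimed. ◀

## 5 Regional Decomposition

We now turn Theorem 12 into an algorithm. Lamination enters only its analysis. Throughout this section, we assume (T1) and (T3) and put $\Delta:=2b^{b+2}$.

### 5.1 Choosing the Regions

We use a theorem of Klein, Plotkin, and Rao [10]. Fix an integer $M\ge1$. In one *round*, we take a breadth-first layering of each current component of $N$, choose a residue modulo $M$ for that component, and delete the edges between layers $l$ and $l+1$ for all $l$ with this residue. The theorem provides an integer $c=c(b)$ with the following property. If $N$ has no $K_b$-minor, then after $c$ rounds any two vertices of a common component have distance at most $cM$ in $N$, whichever residues were chosen.

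Given a partition of $E$ into *regions* and a number $W$, call a term *interior* if all events within distance $W$ of its scope lie in one region.

▶ **Lemma 13.** *Let $f$ be an $r$-local objective of weight $w$, and let $W$ and $1/\delta$ be positive integers. One can compute a partition of $E$ into regions that are connected in $H$ such that the non-interior terms have total weight at most $\delta w$. The events of a region are placed within distance $2c^2b(W+r)/\delta$ of each other in $N$. In particular, their number is bounded in terms of $b,r,W,\delta$.*

**Proof.** For each term, take the ball in $N$ of radius $b(W+r)$ around the place of one event of its scope. By (T1), it contains the places of all events within distance $W$ of the scope.

Perform $c$ rounds with $M:=2cb(W+r)/\delta$. A ball that has not yet lost an edge has diameter at most $2b(W+r)$ in its current component. It therefore loses an edge for at most a fraction $\delta/c$ of the residues. By choosing the best residue in each component, we cut balls of total weight at most $\delta w/c$ per round.

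For each final component of $N$, take the subgraph of $H$ induced by the events placed there. The components of these subgraphs are the regions. The events within distance $W$ of a scope induce a connected subgraph of $H$, so every term with an uncut ball is interior. ◀

### 5.2 The Linear Program and Its Rounding

Call a local objective *piecewise concave* if every term can be evaluated in polynomial time and is, on each piece of $P_S$, a minimum of affine functions of the tensions.

▶ **Algorithm 14** (Regional Decomposition).
Input: a piecewise concave $r$-local objective $f$, and $\delta$ with $1/\delta\in\{2,3,\dots\}$
Output: a timetable $\pi$ and a lower bound $\Lambda$

1. Put $K:=K(\Delta,b/\delta,r,\delta)$ and $W:=2Kb/\delta$. Compute regions by Lemma 13. Let $f_B$ be the sum of the interior terms in the region $B$.
2. Find $\bar\pi\in P$ that minimizes $\sum_B\check f_B(\bar\pi|_B)$, where $\check f_B$ is the convex envelope on $P_B$. Let $\Lambda$ be the minimum.
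3. Find a $b$-stable point $\pi^0\in P$ and put $m:=(1-\delta)\bar\pi+\delta\pi^0$.
4. For each region $B$, find $g^B$ that minimizes $f_B$ among the integer points of $P_B$ within maximum-norm distance $KT$ of $m|_B$.
5. Glue the $g^B$ by Lemma 11 to a timetable $\pi$. Return $\pi$ and $\Lambda$.

The order of the choices matters. Since $K$ does not depend on the size of a region, we can fix $W$ first and then make the regions as large as Lemma 13 requires.

▶ **Theorem 15.** *Assume (T1) and (T3), and let $f$ be a piecewise concave $r$-local objective of weight $w$. Then Algorithm 14 returns $\pi$ and $\Lambda$ with*

$$\Lambda\le\min f\le f(\pi)\le\Lambda+3\delta w,$$

*where the minimum is taken over all timetables. Its running time is a function of $b,r,\delta$ times a fixed polynomial in the input size.*

**Proof.** We have $\Lambda\le\min f$, because $\check f_B\le f_B$ and the omitted terms are nonnegative.

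The slack of a path is affine and nonnegative on $P$. Hence every path of $b$ activities has slack at least $\delta T$ at $m$, and $m$ is $(b/\delta)$-stable. The same holds for $m|_B$ in $H[B]$. Let $w_B$ be the weight of $f_B$. By Theorem 12 applied to $P_B$, the point $g^B$ in Step 4 exists and

$$f_B(g^B)\le\check f_B(m|_B)+\delta w_B\le\check f_B(\bar\pi|_B)+2\delta w_B .$$

The second inequality uses that $\check f_B$ is convex with values in $[0,w_B]$. Step 5 preserves the values of all interior terms, and the others contribute at most $\delta w$. Thus $f(\pi)\le\Lambda+3\delta w$.

It remains to implement Steps 2 to 4. Let $B$ be a region with $n_B$ events. As $H[B]$ is connected, each difference $\pi_j-\pi_i$ ranges over an interval shorter than $n_BT$ on $P_B$. A released transfer within $B$ therefore has at most $n_B+1$ possible offsets. So the number of pieces of $P_B$ is bounded in terms of $n_B$, independently of $T$.

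Set one coordinate to zero, which turns the pieces into integral polytopes, and let $X_B$ be the set of all their vertices. Its size is again bounded in terms of $n_B$. By concavity, every integer point of $P_B$ is a translate of a convex combination of points of $X_B$ whose average cost is no larger. Conversely, every real translate of such a combination is a convex combination of integer translates. Step 2 is therefore the linear program

$$\begin{aligned}
\text{Minimize}\quad&\sum_B\sum_{g\in X_B}f_B(g)\,\mu_{B,g}\\
\text{subject to}\quad&\bar\pi|_B=t_B\mathbf 1+\sum_{g\in X_B}\mu_{B,g}\,g,\qquad \sum_{g\in X_B}\mu_{B,g}=1&&\text{for all } B,\\
&\bar\pi\in P,\qquad\mu\ge0,\qquad t_B\in\mathbb R .
\end{aligned}\tag{4}$$

For fixed $b,r,\delta$, it has $\mathcal O(|E|)$ variables and constraints.

In Step 3, we add to (1) the difference constraint $\pi_j-\pi_i\le\kappa(q)-T$ for each path $q$ from $i$ to $j$ with $b$ activities. There are at most $|E|\Delta^b$ such paths, and the system is solved by the Bellman–Ford algorithm.

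In Step 4, we intersect each piece of $P_B$ with the box $\lceil m|_B\rceil-KT\le g\le\lfloor m|_B\rfloor+KT$. This gives integral polytopes, and by concavity it suffices to inspect their vertices. ◀

The program (4) is a Dantzig–Wolfe relaxation whose columns are regional timetables, and Theorem 15 bounds its duality gap.

### 5.3 Integrating the Passenger Routes

The total travel time is not a local objective, since a passenger may choose between routes that are far apart. Löbel and Lindner observed that tensions telescope along a route on a polytrope [12, Lemma 11]. Up to a bounded error, their argument extends to released transfers.

▶ **Lemma 16.** *Assume (T2). If $p$ is a shortest admissible $s$-$t$-route for one timetable $\pi'$, then $c^\pi(p)\le\tau_{st}(\pi)+4b^2T$ for every timetable $\pi$.*

**Proof.** Let $y:=\pi-\pi'$. When we pass from $\pi'$ to $\pi$, the tension of $(i,j)\in A_0$ changes by exactly $y_j-y_i$, which is at most $T$ in absolute value. By (T2), the change on a released transfer $(i,j)$ differs from $y_j-y_i$ by at most $(b+1)T$.

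So the cost of an admissible route with first event $i$ and last event $j$ changes by $y_j-y_i$, up to an error of $b(b+1)T$. Again by (T2), the numbers $y_j-y_i$ of two $s$-$t$-routes differ by at most $2bT$. The changes in their costs thus differ by at most $2b(b+1)T+2bT\le4b^2T$. ◀

Let $L_{st}$ be the least cost of an admissible $s$-$t$-route when all tensions are at their lower bounds. Put $L:=\sum d_{st}L_{st}$, so that $L\le\mathrm{OPT}$.

▶ **Lemma 17.** *For a $b$-tame instance and $0<\varepsilon\le1/2$, one can compute a constant $C$ and a piecewise concave $r$-local objective $f$, with $r=2\lceil24b^5/\varepsilon\rceil$ and weight at most $6b^2L$, such that every timetable satisfies*

$$C+f(\pi)\le\tau(\pi)\le C+f(\pi)+\varepsilon L .$$

**Proof.** A route with $n$ events has $n/2$ driving activities. By (T4), its cost at the lower bounds is at least $nT/(2b)$. Any tensions within the bounds add at most $nT$, and so increase this cost by a factor of at most $1+2b$. Hence $\tau_{st}(\pi)\le3bL_{st}$. It follows that an admissible route that is shortest for some timetable, or for the lower bounds, has at most $6b^2L_{st}/T$ events.

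We treat each OD pair separately, and multiply its terms and constants by $d_{st}$ at the end.

*Long trips, $L_{st}\ge4b^2T/\varepsilon$.* Compute a shortest admissible route $p$ for an arbitrary timetable. By Lemma 16, the function $c^\pi(p)-4b^2T$ lies between $\tau_{st}(\pi)-\varepsilon L_{st}$ and $\tau_{st}(\pi)$. It equals a constant plus the sum of $x_a-\ell_a$ over the activities of $p$ between events. Each summand is a term of weight $T$ that is affine on pieces. Its scope is a shortest path in $H$ between the ends of $a$, which has at most $b$ activities. The total weight is at most $6b^2L_{st}$.

*Short trips, $L_{st}<4b^2T/\varepsilon$.* The shortest routes considered above now have at most $24b^4/\varepsilon$ events. By (T2), they all lie in the ball $S$ of radius $r/2$ in $H$ around a fixed event attached to $s$. For an integer point of $P_S$, let $\varphi$ be the least cost of an admissible $s$-$t$-route with all events in $S$, minus $L_{st}$. This is a piecewise concave term with values in $[0,2bL_{st}]$. On timetables, it equals $\tau_{st}-L_{st}$. ◀

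**Proof of Theorem 5.** Apply Lemma 17 with $\varepsilon/2$, and run Algorithm 14 with $1/\delta=\lceil36b^2/\varepsilon\rceil$. By Theorem 15, we have $C+\Lambda\le\mathrm{OPT}$ and

$$\tau(\pi)\le C+\Lambda+18\delta b^2L+\tfrac\varepsilon2L\le C+\Lambda+\varepsilon L .$$

The claim follows with $\mathrm{LB}:=\max\{C+\Lambda,L\}$. ◀

For fixed $b$, this proof has $K=\mathcal O(\varepsilon^{-2}\log^2\frac1\varepsilon)$ and $W=\mathcal O(\varepsilon^{-3}\log^2\frac1\varepsilon)$. Regions of diameter $\mathcal O(\varepsilon^{-4}\log^2\frac1\varepsilon)$ in $N$ therefore close the gap to $\varepsilon$, however large the network is.

For classical timetabling with fixed routes, neither (T4) nor a limit on transfers is needed.

▶ **Corollary 18.** *Assume (T1)–(T3), and let $\omega_a\ge0$ be weights on $A_0\cup F$. The weighted slack $\sum_a\omega_a(x_a-\ell_a)$ can be minimized over all timetables up to an additive error of $\varepsilon T\sum_a\omega_a$, within the time bound of Theorem 5.*

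**Proof.** As for the long trips in Lemma 17, each summand is a piecewise concave $b$-local term of weight $\omega_aT$. Apply Theorem 15. ◀

## 6 Complexity Results

Theorem 5 cannot be improved to an exact algorithm unless P = NP, even for very simple networks.

▶ **Theorem 19.** *TimPass on a single polytrope is strongly NP-hard for $40$-tame instances with $T=10$ that consist of two lines along one path and have no transfers.*

**Proof.** We reduce from Max-Cut on a graph with vertices $1,\dots,n$. A red and a blue line serve the stations $0,\dots,n+1$ in this order. The bounds are $[2,3]$ for red driving activities, $[1,4]$ for blue driving activities, and $[0,0]$ for dwelling. At each station $k$, a headway with bounds $[2,3]$ leads from the red to the blue line. We write its tension as $2+y_k$. All offsets are zero. Each station has cells attached to both lines, with access time zero.

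Setting all driving and headway tensions to $5/2$ leaves slack at least $1/2$ on each of them, and no two dwelling activities are adjacent. This point is $40$-stable. The other conditions of Definition 4 are immediate.

The red driving times and $y\in[0,1]^{n+2}$ can be chosen independently, as the blue bounds then hold automatically. The travel time from $j$ to $k>j$ is the red travel time minus $\max\{0,y_j-y_k\}$. It is therefore optimal to set all red driving times to $2$, and to put $y_0=1$ and $y_{n+1}=0$.

For every edge $jk$ with $j<k$, add demand $2$ to the pair $(j,k)$ and demand $1$ to each of $(0,j)$ and $(k,n+1)$. Compared with the red line, these passengers save

$$2\max\{0,y_j-y_k\}+(1-y_j)+y_k=1+|y_j-y_k| .$$

Since $y$ is binary in a timetable, OPT equals a known constant minus the size of a maximum cut. ◀

The three structural assumptions are needed as well.

▶ **Theorem 20.** *Let $b=40$ and $F=\emptyset$. Drop from Definition 4 either the excluded minor in (T1), or (T2), or (T3), and keep everything else. In each case there is no polynomial-time approximation scheme unless P = NP.*

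**Proof.** Max-Cut is APX-hard on cubic graphs [1]. Let $\Gamma$ be a cubic graph with $n$ edges, and let $\gamma\ge n/2$ be the size of a maximum cut. It suffices to construct instances with $\mathrm{OPT}=4n-\gamma$ or $\mathrm{OPT}=8n-2\gamma$. We use Example 6 with unit demands and access times zero.

*Without the excluded minor.* Let $Q$ be an orientation of $\Gamma$, and let $N=\Gamma$. Then $\tau=4n-\sum_a|\xi_a|$. In a timetable, the arcs with $|\xi_a|=1$ form the cut between even and odd values of $h$. Every cut arises in this way from a binary $h$. So $\mathrm{OPT}=4n-\gamma$.

*Without (T3).* We lay out the previous instance on a grid $N$. Number the arcs of $Q$ and the links, starting from $1$. Place the four events of arc $t$ at $(t,0)$. If link $y$ joins events of the arcs $t$ and $t'$, replace it by a path of ties that runs up column $t$, along row $y$, and down column $t'$, with one new event at each intermediate grid point. Each arc has at most four links, so each grid point carries at most five events. Conditions (T1), (T2), and (T4) hold, and OPT is unchanged.

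*Without (T2).* Let $Q$ be a directed path whose arcs are the vertices of $\Gamma$, so that the $\xi_a\in[-1,1]$ are independent. Replace the OD pairs by two new ones for each edge $aa'$ of $\Gamma$. The first chooses between $a^+$ and $a'^+$, and the second between $a^-$ and $a'^-$. Their travel times add up to $8-|\xi_a-\xi_{a'}|$. By concavity, some optimum has all $\xi_a\in\{-1,1\}$, so $\mathrm{OPT}=8n-2\gamma$. ◀

## 7 Conclusion and Outlook

On tame instances, TimPass over a polytrope is strongly NP-hard and has an efficient approximation scheme. This answers the question of [12] for that class, and Theorem 20 marks three limits of the class. The scheme extends across all polytropes that differ in the offsets of local transfers, as long as routes use boundedly many of them. It also indicates when passengers need to be rerouted in this setting: long trips can be routed once, and short trips can be handled inside regional subproblems that agree only on average.

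The result is theoretical. Our bound on the running time is doubly exponential in a power of $1/\varepsilon$, and we have not measured $b$ on benchmark instances. In networks without headways, (T2) requires that enough transfers keep their offsets. Changes to the prescribed offsets, and routes with unboundedly many released transfers, are not covered.

On the practical side, the program (4) gives a valid lower bound for regions of any size and lends itself to column generation, so it would be worthwhile to test how quickly its gap closes. On the theoretical side, we do not know whether Theorem 12 holds without stability. Since it makes no assumption on the shape of the cost terms, we expect it to be useful for other local criteria, such as energy consumption.
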